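# EXACT INERTIAL RANGES OF ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHODS WITH RELAXED TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the admissible inertial coefficients $\alpha$ of the alternated inertial subgradient extragradient methods of Zhou, Tan and Cho, for solvable pseudomonotone variational inequalities in Hilbert spaces under their continuity assumptions. For every relaxation parameter $\theta\in(0,1]$ and each of their three adaptive stepsize rules, weak convergence holds for all such problems if and only if $\alpha$ does not exceed an explicit number, which has order $1/\theta$ as $\theta\to0$. Above this number, the iterates tend to infinity on an unconstrained Lipschitz problem in $\ell^2$. If instead the stepsize is constant and sufficiently small relative to the Lipschitz constant, and $\theta\le\sqrt3-1$, the exact condition is $\alpha<2/\theta^2$.

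2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25.

*Key words and phrases.* Pseudomonotone variational inequality, alternated inertia, relaxation, subgradient extragradient method, sharp parameter range.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $A:\mathcal H\to\mathcal H$. We write $VI(C,A)$ for the set of points $p\in C$ that solve the variational inequality $\langle Ap,x-p\rangle\ge0$, $\forall x\in C$. The subgradient extragradient method of Censor et al. [4] replaces the second projection in Korpelevich's method [11] by a projection onto a half-space. Inertial terms [2] generally destroy the Fejér monotonicity of such methods. Mu and Peng [12] recovered it for the even iterates of the proximal point algorithm by using inertia at every other step; see also [9, 15]. Zhou, Tan and Cho [17] combined these ideas in the scheme

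$$\begin{cases} w_n=x_n\ \ (n\text{ even}),\qquad w_n=x_n+\alpha(x_n-x_{n-1})\ \ (n\text{ odd}),\\ x_{n+1}=(1-\theta)x_n+\theta u_n,\end{cases}\tag{1.1}$$

where $u_n$ is the subgradient extragradient step from $w_n$, and the stepsize is selected by a local test with tolerance $\mu\in(0,1)$. For pseudomonotone $A$, they proved weak convergence when $\theta=1$ and $\alpha<\frac{1-\mu}{2}$. They introduced the relaxed term to enlarge this range, and obtained $\alpha\le1$ for $\theta<\frac13$. Their relaxation is anchored at $x_n$ rather than $w_n$, so it does not amount to alternated inertia for an averaged mapping.

We ask how much inertia this relaxed term permits, and whether the answer depends on knowing the Lipschitz constant $L$ of $A$. Under the assumptions of [17], recalled in Section 3, we prove the following.

- With the adaptive rules, weak convergence holds for all problems in all Hilbert spaces if and only if
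$$\alpha\le\alpha^*(\theta,\rho):=\frac{2\rho-\theta}{\theta\left(\theta-\rho+\sqrt{\rho^2+(1-\theta)^2}\right)},\tag{1.2}$$
where $\rho\in(\frac12,1)$ is an explicit function of $\mu$ (Theorems 3.6 and 3.9).
- With a constant stepsize $\lambda$ and $\theta\le\sqrt3-1$, weak convergence holds for all problems with $\lambda L$ sufficiently small if and only if $\alpha\theta^2<2$ (Theorem 4.4).

For $\theta=0.1$, for example, the first bound lies between $14$ and $43$, depending on $\mu$, while the second is $200$. Thus the local tests cannot replace knowledge of $L$, however small their tolerance.

Sharp parameter ranges have recently been studied for golden ratio and reflected methods [14, 16], with linear mappings of the plane as extremal examples. To our knowledge, only sufficient conditions were known for (1.1). The main work here lies in the necessity of (1.2), for which we construct a nonlinear mapping in $\ell^2$, and in the sufficiency of $\alpha\theta^2<2$, where even the even iterates need not be Fejér monotone.

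## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The metric projection $P_C$ satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$, and $\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle$.

**Definition 2.1.** A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in\mathcal H$. It is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

The product of a monotone mapping and a positive scalar function is pseudomonotone.

**Lemma 2.2** ([5]). *If $A$ is continuous and pseudomonotone, then $p\in C$ belongs to $VI(C,A)$ if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$.*

**Lemma 2.3** ([13]). *Let $\emptyset\ne S\subset\mathcal H$. If $\lim\|x_n-p\|$ exists for each $p\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.4** ([3]).

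(I) *Let $f$ be proper, convex and lower semicontinuous. Its Moreau envelope $z\mapsto\min_y\{f(y)+\frac12\|y-z\|^2\}$ is convex, with monotone and nonexpansive gradient $M=I-\operatorname{prox}_f$. Moreover, $Mz=v$ if and only if $v\in\partial f(z-v)$. If $z_n\rightharpoonup z$ and $Mz_n\to v$, then $v=Mz$.*

(II) *If $\phi$ is convex with nonexpansive gradient, then*
$$\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\tfrac12\|x-y\|^2 .$$

## 3. Alternated inertial methods with adaptive stepsizes

In this section, we show that (1.2) is the exact range for the adaptive methods. We use the following conditions from [17].

(A1) $C\subset\mathcal H$ is nonempty, closed and convex, and $VI(C,A)\neq\emptyset$.

(A2) $A$ is pseudomonotone and $L$-Lipschitz continuous on $\mathcal H$, with $L>0$.

(A2†) $A$ is pseudomonotone on $\mathcal H$ and uniformly continuous on bounded sets.

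(A3) If $\{z_n\}\subset C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf\|Az_n\|$.

**Algorithm 3.1.** Take $\alpha\ge0$, $\theta\in(0,1]$, $\lambda>0$, $\mu,l\in(0,1)$, a summable sequence $\xi_n\ge0$, and $x_0,x_1\in\mathcal H$. For $n\ge1$, do the following.

**Step 1.** Form $w_n$ as in (1.1).

**Step 2.** Compute $y_n=P_C(w_n-\lambda_nAw_n)$.

**Step 3.** Compute $u_n=P_{T_n}(w_n-\lambda_nAy_n)$, where $T_n=\{x:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\}$.

**Step 4.** Put $x_{n+1}=(1-\theta)x_n+\theta u_n$.

The stepsizes follow one of three rules, in which a quotient with nonpositive denominator is read as $+\infty$.

(S1) $\lambda_1=\lambda$ and $\lambda_{n+1}=\min\Big\{\mu\frac{\|w_n-y_n\|^2+\|u_n-y_n\|^2}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+\xi_n\Big\}$.

(S2) $\lambda_1=\lambda$ and $\lambda_{n+1}=\min\Big\{\mu\frac{\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\xi_n\Big\}$.

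(S3) $\lambda_n$ is the largest of $\lambda,\lambda l,\lambda l^2,\dots$ for which $\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

**Remark 3.2.** Rules (S1) and (S3) give Algorithms 4.1 and 4.2 of [17], and for $\theta=1$ they give its Algorithms 3.1 and 3.2. Rule (S2) is Case 1 in [17, Section 5]. The search (S3) is finite under (A1) and (A2†); see [10] and [17, Lemma 3.10]. We omit the stopping test of [17], which is never met in the counterexamples of Theorems 3.9 and 4.4.

Throughout, we put
$$r_n=w_n-u_n,\qquad \rho=\frac1{1+\nu},\qquad \nu=\begin{cases}\sqrt{\mu/(2-\mu)}&\text{for (S1)},\\ \mu&\text{for (S2) and (S3)}.\end{cases}$$
By the *standing conditions* we mean (A1), (A2) and (A3), where (A2†) may replace (A2) for rule (S3).

### 3.1. Convergence of Algorithm 3.1

**Lemma 3.3.** *Under the standing conditions, there are $\nu_n\in(0,1)$ with $\sum|\nu_n-\nu|<\infty$ such that, for all large $n$ and all $p\in VI(C,A)$,*
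$$\|u_n-y_n\|\le\nu_n\|w_n-y_n\|,\qquad \langle r_n,w_n-p\rangle\ge\frac{\|r_n\|^2}{1+\nu_n}.$$
*For (S3), this holds for all $n$ with $\nu_n=\nu$.*

*Proof.* Put $a=w_n-y_n$ and $d=u_n-y_n$. Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, we have
$$\|d\|^2\le\lambda_n\langle Aw_n-Ay_n,d\rangle .$$
For (S3), this gives $\|d\|\le\mu\|a\|$.

For (S1) and (S2), we have $\lambda_n\ge\min\{\lambda,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\xi_n$. Hence $\{\lambda_n\}$ has bounded variation, and $\mu_n=\mu\lambda_n/\lambda_{n+1}$ satisfies $\sum|\mu_n-\mu|<\infty$. Rule (S1) gives $2\|d\|^2\le\mu_n(\|a\|^2+\|d\|^2)$, and (S2) gives $\|d\|\le\mu_n\|a\|$. So for large $n$ we take $\nu_n=\sqrt{\mu_n/(2-\mu_n)}$ and $\nu_n=\mu_n$, respectively.

The vector $r_n-\lambda_nAy_n$ is a nonnegative multiple of $w_n-\lambda_nAw_n-y_n$, which is an outer normal to $C$ at $y_n$. Lemma 2.2 therefore yields $\langle r_n,y_n-p\rangle\ge0$, that is, $\langle r_n,w_n-p\rangle\ge\langle r_n,a\rangle$. Finally, $r_n=a-d$ and
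$$(1+\nu_n)\langle r_n,a\rangle-\|r_n\|^2=\langle a-d,\nu_na+d\rangle\ge(\nu_n\|a\|-\|d\|)(\|a\|+\|d\|)\ge0.\qquad\square$$

Define
$$c=(1+\alpha)\theta,\qquad b=\theta(1+\alpha\theta),\qquad\gamma=\frac{c-b}{2\rho-\theta},\qquad\delta=b-\theta\gamma,$$
and
$$Q(r,s)=b(2\rho-b)\|r\|^2+2\theta(c-b)\langle r,s\rangle+\theta(2\rho-\theta)\|s\|^2.$$
Completing the square gives
$$Q(r,s)=\theta(2\rho-\theta)\|s+\gamma r\|^2+q\|r\|^2,\qquad q=b(2\rho-b)-\theta\gamma(c-b).\tag{3.1}$$

**Lemma 3.4.** *Let $\rho\in(\frac12,1]$, and let (1.1) hold with $u_n=w_n-r_n$ for arbitrary vectors $r_n$.*

(I) *We have*
$$w_{2k+1}=x_{2k}-cr_{2k},\qquad x_{2k+2}=x_{2k}-br_{2k}-\theta r_{2k+1}.\tag{3.2}$$
*For any $p\in\mathcal H$, with $\pi_n=\langle r_n,w_n-p\rangle-\rho\|r_n\|^2$,*
$$\|x_{2k+2}-p\|^2=\|x_{2k}-p\|^2-Q(r_{2k},r_{2k+1})-2b\pi_{2k}-2\theta\pi_{2k+1}.\tag{3.3}$$

(II) *We have $q\ge0$ if and only if $\alpha\le\alpha^*(\theta,\rho)$. Moreover, $\gamma\geq 0$, $\delta\ge\theta$, and*
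$$c-\rho\gamma-\delta=\rho\gamma,\qquad 2b(c-\rho\gamma-\rho)=c\delta-q.\tag{3.4}$$

*Proof.* (I) Substituting $x_{2k+1}=x_{2k}-\theta r_{2k}$ in (1.1) gives (3.2). Expanding the square gives (3.3).

(II) Put $t=\alpha\theta$ and $K=2\rho-\theta$. Then $c-b=t(1-\theta)$ and
$$Kq/\theta=K^2+K(K-\theta)t-\big(K\theta+(1-\theta)^2\big)t^2 .$$
This concave quadratic is positive at $0$, and its positive root is $\theta\alpha^*$. Since $K>1-\theta$, we have $0\le\gamma\le t$, so $\delta\ge\theta$. The identities (3.4) follow from $2\rho\gamma=c-\delta$ and $q=2\rho b-b\delta-\theta\gamma c$. $\square$

The next lemma follows the argument of [10, 17].

**Lemma 3.5.** *Assume the standing conditions. Suppose that $\lim\|x_{2k}-p\|$ exists for every $p\in VI(C,A)$, that $r_{2k+1}\to0$, and that $x_{2k+2}-w_{2k+1}\to0$. Then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* Let $\bar x$ be a weak cluster point of $\{x_{2k}\}$. Along a subsequence of odd indices, $w_n\rightharpoonup\bar x$ and $\|w_n-y_n\|\le\|r_n\|/(1-\nu_n)\to0$. We may assume that along it either $\inf\lambda_n>0$ or $\lambda_n\to0$. Put $t_n=\lambda_n$ in the first case and $t_n=\lambda_n/l$ in the second, and let $z_n=P_C(w_n-t_nAw_n)$.

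The second case occurs only for (S3). There $\{Aw_n\}$ is bounded, so $\|z_n-y_n\|\le t_n\|Aw_n\|\to0$. Since $t_n$ was rejected, $\mu\|w_n-z_n\|/t_n<\|Aw_n-Az_n\|\to0$. Thus in both cases $w_n-z_n\to0$ and $(w_n-z_n)/t_n\to0$. Hence $\bar x\in C$, and the projection inequality gives
$$\liminf\langle Az_n,x-z_n\rangle\ge0,\qquad\forall x\in C.$$

If $A\bar x=0$, then $\bar x$ is a solution. Otherwise $\liminf\|Az_n\|>0$ by (A3). Fix $x\in C$ and put
$$x_n'=x+\max\{0,\langle Az_n,z_n-x\rangle\}\,Az_n/\|Az_n\|^2 .$$
Then $x'_n\to x$ and $\langle Az_n,x'_n-z_n\rangle\ge0$, so $\langle Ax'_n,x'_n-z_n\rangle\ge0$. In the limit, $\langle Ax,x-\bar x\rangle\ge0$, and $\bar x\in VI(C,A)$ by Lemma 2.2.

By Lemma 2.3, $\{x_{2k}\}$ converges weakly to a solution. The sequences $w_{2k+1}$ and $x_{2k+1}=(w_{2k+1}+\alpha x_{2k})/(1+\alpha)$ have the same weak limit. $\square$

**Theorem 3.6.** *Assume the standing conditions and $0\le\alpha\le\alpha^*(\theta,\rho)$. Then the sequence generated by Algorithm 3.1 converges weakly to a point of $VI(C,A)$.*

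*Proof.* Fix $p\in VI(C,A)$ and abbreviate $r=r_{2k}$, $s=r_{2k+1}$. For large $n$, Lemma 3.3 gives $\|r_n\|\le2\|w_n-p\|$, so $\|r\|+\|s\|=O(\|x_{2k}-p\|)$. The same lemma then shows that
$$\min\{\pi_{2k},\pi_{2k+1}\}\ge-\varepsilon_k\|x_{2k}-p\|^2,\qquad\varepsilon_k\ge0,\quad\textstyle\sum\varepsilon_k<\infty .$$
Since $Q\ge0$, (3.3) implies that $\lim\|x_{2k}-p\|$ exists, and then that $\pi_n\to0$ and $Q(r,s)\to0$. By (3.1), $s+\gamma r\to0$ and $q\|r\|^2\to0$. All the vectors involved are bounded, so (3.2) and (3.4) give
$$\gamma\pi_{2k}+\pi_{2k+1}=\gamma(c-\rho\gamma-\rho)\|r\|^2+o(1)=\frac{\gamma c\delta}{2b}\|r\|^2+o(1).$$
Thus $\gamma r\to0$ and $s\to0$. Also $x_{2k+2}-w_{2k+1}=(2\rho-\theta)\gamma r-\theta s\to0$. Lemma 3.5 completes the proof. $\square$

### 3.2. Divergence of Algorithm 3.1

When $q<0$, two nearly opposite residuals can increase the distance to a solution. We must repeat this indefinitely with a single pseudomonotone mapping. We first reduce the task to a condition on the trajectory. The maximum of affine functions used below is in the spirit of Afriat's construction [1].

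**Lemma 3.7.** *Let $\{z_j\}_{j\ge1},\{a_j\}_{j\ge1}\subset\mathcal H$ and $\varepsilon>0$ satisfy $\varepsilon\le\|a_j\|\le1/\varepsilon$ and*
$$\langle a_i,z_i-z\rangle\ge\varepsilon\|a_i\|,\qquad\forall i\ge1,\ \ \forall z\in\{0\}\cup\{z_j:j>i\}.$$
*Then there is a pseudomonotone Lipschitz mapping $A:\mathcal H\to\mathcal H$ such that $A0=0$, $Az_j=a_j$ for all $j$, and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous.*

*Proof.* Let $\hat a_j=a_j/\|a_j\|$, and let $\mathbb B_j$ be the closed ball of radius $\varepsilon/4$ about $z_j$. For weights $\omega_j>0$, put
$$\ell_0=0,\qquad\ell_j(z)=\omega_j\big(\langle\hat a_j,z-z_j\rangle+\varepsilon/2\big).$$
On $\mathbb B_j$ we have $\ell_j\ge\omega_j\varepsilon/4$, and $\ell_i\le0$ for $i<j$. Choose $\omega_j\le\varepsilon/8$ inductively, strictly decreasing to $0$, so that $\ell_j\le\omega_i\varepsilon/4$ on $\mathbb B_i$ for $1\le i<j$. Since $\ell_j(0)\le0$, the function $f=\sup_{j\ge0}\ell_j$ is convex and Lipschitz, with $f\ge0=f(0)$ and $f=\ell_j$ on $\mathbb B_j$.

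Let $M=I-\operatorname{prox}_f$, so that $M0=0$. The values of $M$ are subgradients of $f$. They therefore lie in the closed convex hull of $\{0\}\cup\{\omega_j\hat a_j\}$, which is compact. By Lemma 2.4(I), $z_n\rightharpoonup z$ implies $Mz_n\to Mz$.

For $j\ge1$, put
$$D_j=\omega_j\hat a_j+\{z:f(z)=\ell_j(z)\},\qquad d_j(z)=\operatorname{dist}(z,\mathcal H\setminus D_j).$$
On $D_j$ we have $M=\omega_j\hat a_j$. Hence the sets $D_j$ are disjoint and do not contain $0$. Also $d_j(z_j)\ge\varepsilon/8$.

The set $D_j$ is an intersection of half-spaces indexed by $i\ne j$, whose inner unit normals $\zeta_{ij}$ tend to $\hat a_j$ in norm as $i\to\infty$. These normals form a relatively compact set, and
$$|d_j(z)-d_j(z')|\le\sup_i|\langle\zeta_{ij},z-z'\rangle| .$$
So $d_j$ is weakly sequentially continuous. Now define
$$Az=Mz+\sum_{j\ge1}\kappa_jd_j(z)\hat a_j,\qquad\kappa_j=\frac{\|a_j\|-\omega_j}{d_j(z_j)}\in(0,8/\varepsilon^2].$$
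At each point at most one summand is nonzero, so $A$ is $(1+16/\varepsilon^2)$-Lipschitz. It is the product of $M$ and a positive function, hence pseudomonotone. Clearly $A0=0$ and $Az_j=a_j$. Finally, $\|Az\|=\|Mz\|+\sum_j\kappa_jd_j(z)$ is a sum of nonnegative weakly sequentially continuous functions, which proves the last claim. $\square$

Given a starting point $x_0$ and vectors $r_0,r_1,\dots$, we call the sequences defined by (1.1) and
$$y_n=w_n-\rho r_n,\qquad u_n=w_n-r_n\qquad(n\ge0)$$
a *formal run*. Put $b_n=b$ for even $n$ and $b_n=\theta$ for odd $n$.

**Lemma 3.8.** *Let $\rho\in(\frac12,1)$ and $\alpha>\alpha^*(\theta,\rho)$. There are $\eta\in(0,\frac12)$ and a formal run in $\mathbb R$ starting at $0$, with residuals $-\sigma_0,\dots,-\sigma_{2N+1}$, points $\hat w_n,\hat y_n$ and end point $U=\sum b_n\sigma_n$, having the following properties.*

(I) *$\sigma_1<0$, and $\sigma_n>0$ for $n\ne1$. The numbers $\hat w_n,\hat y_n$ $(0\le n\le2N+1)$ and $U$ are pairwise distinct. Apart from $\hat w_0=0$, they form a set $\Sigma\subset(0,\infty)$.*

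(II) *$\hat y_n<U+\eta t<\hat y_1$ for all $n\ne1$ and $t\in\Sigma$.*

(III) *$U^2-2\sum b_n\sigma_n\hat y_n>0$.*

*Proof.* By (3.3) with $p=0$, the expression in (III) equals $-\sum_{k=0}^NQ(\sigma_{2k},\sigma_{2k+1})$.

There is $\gamma'>0$ such that, with $\delta'=b-\theta\gamma'$,
$$Q(1,-\gamma')<0,\qquad\delta'>0,\qquad U_0:=\max\{\rho,\delta'\}<c-\rho\gamma'.\tag{3.5}$$
Indeed, if $\theta<1$, then $\gamma'=\gamma$ works by (3.1) and (3.4), since $q<0$. If $\theta=1$, then $b=c>2\rho$ and every sufficiently small $\gamma'$ works.

Take $\sigma_0=1$ and $\sigma_1=-\gamma'$. Then $\hat y_0=\rho$, $\hat w_1=c$ and $\hat y_1=c-\rho\gamma'$, and the first two steps end at $\delta'$. Fix $\eta\in(0,\frac12)$ with $U_0+\eta c<\hat y_1$. If $\delta'\ge\rho$, take $N=0$. Otherwise append $2N$ steps with
$$\sigma_n=\frac{\rho-\delta'}{N(b+\theta)} .$$
In both cases $U=U_0$. The appended points lie in $[\delta',U_0+O(1/N)]$, and the appended steps contribute $O(1/N)$ to $\sum Q$. For large $N$ we have $\Sigma\subset[\min\{\rho,\delta'\},c]$, and all assertions except distinctness follow.

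The numbers in (I) are linear forms in $(\sigma_n)$. Two of them have the same last variable only if their difference is, up to sign,
$$(c-\rho)\sigma_{2k}\qquad\text{or}\qquad(c-b)\sigma_{2k}+(\rho-\theta)\sigma_{2k+1}.$$
Neither form vanishes identically, by (3.5). Hence an arbitrarily small perturbation of $(\sigma_n)$ makes the numbers distinct and preserves the strict inequalities. $\square$

We now repeat this scalar run along successive new directions, a device familiar from counterexamples to norm convergence such as [8].

**Theorem 3.9.** *Fix one of the rules (S1)–(S3) and any parameters of Algorithm 3.1 with $\alpha>\alpha^*(\theta,\rho)$. For $C=\mathcal H=\ell^2$, there are a mapping $A$ satisfying (A1), (A2) and (A3), and initial points, such that $\|x_n\|\to\infty$.*

*Proof.* Consider a formal run with nonzero residuals, and suppose that
$$\lambda Aw_n=\rho r_n,\qquad\lambda Ay_n=r_n\qquad\text{for all }n.\tag{3.6}$$
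Then $\lambda(Aw_n-Ay_n)=u_n-y_n=-\nu(w_n-y_n)$. So the quotient in (S1) or (S2) equals $\lambda$, and (S3) accepts its first trial. The formal run is therefore a run of Algorithm 3.1 with $C=\mathcal H$ and $\lambda_n\equiv\lambda$. It suffices to construct a formal run tending to infinity whose data (3.6), suitably ordered, satisfy the hypothesis of Lemma 3.7.

*Construction.* Take the run of Lemma 3.8 and put $h_n=\hat y_n+\varepsilon\operatorname{sgn}\sigma_n$, with $\varepsilon>0$ so small that
$$h_n<U+\eta t<h_1\quad(n\ne1,\ t\in\Sigma),\qquad G:=U^2-2\textstyle\sum b_n\sigma_nh_n>0.\tag{3.7}$$
Let $\{e_k\}_{k\ge0}$ be the standard basis. For $k\ge1$, put $v_k=\sin\varphi\,e_k+\cos\varphi\,e_{k+1}$, where $\sin\varphi\cos\varphi=\eta$. These unit vectors satisfy $\langle v_k,v_{k+1}\rangle=\eta$, and $v_j\perp v_k$ for $|j-k|\ge2$.

Let $X_1=Re_0$ with $R$ large. Given $X_k$, set
$$v_{k,n}=v_k-\frac{h_n+\langle v_k,X_k\rangle}{\|X_k\|^2}X_k,\qquad\text{so that}\quad\langle v_{k,n},X_k\rangle=-h_n .$$
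*Stage $k$* is the formal run from $X_k$ with residuals $-\sigma_nv_{k,n}$, $0\le n\le2N+1$. Its end point is
$$X_{k+1}=X_k+\textstyle\sum b_n\sigma_nv_{k,n}.$$
Each stage has even length, so the stages join into one formal run.

For $t\in\Sigma\cup\{0\}$, let $z_k(t)$ be the point of stage $k$ corresponding to the point $t$ of the scalar run. Thus $z_k(0)=X_k$ and $z_k(U)=X_{k+1}$. The difference $z_k(t)-X_k$ is a fixed linear combination of the $v_{k,n}$, with coefficients summing to $t$. By induction, $X_k\in\operatorname{span}\{e_0,v_1,\dots,v_{k-1}\}$, and $\langle v_k,X_k\rangle$ equals $0$ for $k=1$ and $\eta U$ for $k\ge2$. As long as $\|X_k\|\ge R$, we therefore have $v_{k,n}=v_k+O(1/R)$ and
$$z_k(t)=\big(1+O(\|X_k\|^{-2})\big)X_k+tv_k=X_k+tv_k+O(1/R).\tag{3.8}$$
Here and below the constants are independent of $k$ and $R$. It follows that
$$\|X_{k+1}\|^2=\|X_k\|^2+G+O(1/R).$$
For large $R$, induction gives $\|X_k\|^2\ge R^2+(k-1)G/2$ for all $k$. Every iterate of stage $k$ is within a fixed distance of $X_k$, so $\|x_n\|\to\infty$.

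*Ordering.* Let *block $k$* consist of the points $z_k(t)$, $t\in\Sigma$, listed with $t=\hat w_1$ first, $t=\hat y_1$ second, and the remaining values in increasing order. By Lemma 3.8, $\hat w_1>\hat y_1$ are the two largest elements of $\Sigma$. List $X_1$ first, followed by blocks $1,2,\dots$. This lists each evaluation point of the run once.

Let $z=z_k(t)$ with $t\in\{\hat w_n,\hat y_n\}$. The value prescribed at $z$ by (3.6) is a positive multiple of $-\sigma_nv_{k,n}$, and its norm lies between two positive constants. Put $\psi=\operatorname{sgn}(\sigma_n)\langle v_{k,n},\cdot\rangle$. We must bound $\psi(z')-\psi(z)$ below by a positive constant when $z'$ is $0$ or is listed after $z$. By (3.8),
$$\begin{aligned}\langle v_{k,n},z_k(t')\rangle&=t'-h_n+O(1/R),\\ \langle v_{k,n},z_{k+1}(t')\rangle&=U+\eta t'-h_n+O(1/R).\end{aligned}$$
In particular, $\psi(z)\le-\varepsilon/2$ for large $R$. There are three cases.

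(a) *$z'=0$, or $z'$ lies in a block $j\ge k+1$.* By (3.7), $\psi>0$ on block $k+1$, which contains $X_{k+2}$. For $j\ge k+2$ we have $\psi(v_j)=0$, so by (3.8) the values of $\psi$ on block $j$ are positive multiples of $\psi(X_j)$. By induction they are positive. Hence $\psi(z')-\psi(z)\ge\varepsilon/2$.

(b) *$z'=z_k(t')$ lies in block $k$.* The ordering gives $\psi(z')-\psi(z)=|t'-t|+O(1/R)$.

(c) *$z'=z_{k-1}(t')$ lies in block $k-1$.* This occurs only when $z=X_k=z_{k-1}(U)$ and $t'>U$. Then $n=0$ and $\psi(z')-\psi(z)=\eta(t'-U)+O(1/R)$.

Since $\Sigma$ is finite, these quantities have a common positive lower bound for large $R$. Lemma 3.7 now provides $A$, and $0\in VI(\mathcal H,A)$. $\square$

## 4. Alternated inertial methods with constant stepsizes

The adaptive rules compare $A$ only at $w_n$ and $y_n$, and the example above exploits its rapid variation between consecutive iterations. A bound on $\lambda L$ controls this variation too. We show that it changes the order of the admissible inertia.

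**Algorithm 4.1.** Perform Steps 1–4 of Algorithm 3.1 with $\lambda_n\equiv\lambda$, where $\kappa:=\lambda L<1$.

This is rule (S3) with $\mu=\kappa$, so Section 3.1 applies with $\rho=1/(1+\kappa)$. Write
$$\beta=\alpha\theta^2,\qquad B=b+\theta=2\theta+\beta .$$
When $A$ is constant, the residual is the gradient of a Moreau envelope. We treat this case first, by combining the inequalities of Lemma 2.4(II) as in performance estimation [6].

**Lemma 4.2.** *Let $\alpha\ge1$ and $\beta<2$. There are $\varepsilon_0,K>0$, depending only on $\alpha$ and $\theta$, with the following property. Let $\phi$ be convex with nonexpansive gradient, let (3.2) hold for $k\ge0$ with $w_{2k}=x_{2k}$ and $r_n=\nabla\phi(w_n)$, and put*
$$g_k=\tfrac12(r_{2k}+r_{2k+2})+\tfrac\theta B(r_{2k+1}-r_{2k+2}),\qquad E_k=\|r_{2k+1}-r_{2k}\|^2.\tag{4.1}$$
*Then, for every $N\ge1$,*
$$\sum_{k=0}^{N-1}\Big(\tfrac B2\big(\|g_k\|^2-\|g_0\|^2\big)+\varepsilon_0E_k\Big)\le K\|r_0\|^2 .$$

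*Proof.* Write $x,w,x^+$ for $x_{2k},w_{2k+1},x_{2k+2}$, and $r,s,r^+$ for the gradients at these points. Put $m=r^+-r$ and $\zeta=s-r^+$. Then
$$d:=x-x^+=Br+\theta m+\theta\zeta=Bg_k-\tfrac\beta2m.\tag{4.2}$$
By Lemma 2.4(II),
$$J(z,z'):=\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle-\tfrac12\|\nabla\phi(z)-\nabla\phi(z')\|^2\ge0 .$$
Direct expansion gives
$$\begin{aligned}0\le J(x,w)+J(w,x^+)&=J(x,x^+)-\langle\zeta,cr+m+\zeta\rangle,\\ 0\le J(w,x^+)+J(x^+,w)&=-\langle\zeta,cr-d+\zeta\rangle .\end{aligned}$$
Let $\omega=1/(\alpha-1+\theta)$, so that $\omega\theta\le1$ and $\omega(\theta c+c-B)=\theta$. Multiply these inequalities by $\omega\theta$ and $\omega$, respectively, and add $(1-\omega\theta)J(x,x^+)\ge0$. We obtain
$$J(x,x^+)\ge\theta\langle\zeta,r\rangle+\omega\|\zeta\|^2 .$$
By (4.2), this is the same as
$$\phi(x)-\phi(x^+)\ge B\|g_k\|^2+\frac{2-\beta}4\|m\|^2+\Big(\omega-\frac{\theta^2}B\Big)\|\zeta\|^2+\frac\theta2\big(\|r^+\|^2-\|r\|^2\big).$$
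Here $\theta^2/B=1/(\alpha+2/\theta)<\omega$. Since $s-r=m+\zeta$, the two middle terms have sum at least $\varepsilon_0E_k$ for some $\varepsilon_0>0$. Summing over $k$ gives
$$\phi(x_0)-\phi(x_{2N})\ge\sum_{k<N}\big(B\|g_k\|^2+\varepsilon_0E_k\big)+\frac\theta2\big(\|r_{2N}\|^2-\|r_0\|^2\big).\tag{4.3}$$

On the other hand, convexity and Lemma 2.4(II) give, for every $z$,
$$\phi(x_0)-\phi(x_{2N})\le\langle\nabla\phi(z),x_0-x_{2N}\rangle+\tfrac12\|x_0-z\|^2 .$$
Since $B\ge2\theta$, the vector $g_0$ is a convex combination of the gradients at $x_0,w_1,x_2$. These points lie within $O(\|r_0\|)$ of $x_0$. Hence $\|g_0\|=O(\|r_0\|)$ and, by (4.2),
$$\phi(x_0)-\phi(x_{2N})\le B\sum_{k<N}\langle g_0,g_k\rangle-\frac\beta2\langle g_0,r_{2N}\rangle+O(\|r_0\|^2),$$
with a constant independent of $N$. Combine this with (4.3), using
$$\langle g_0,g_k\rangle\le\tfrac12\|g_0\|^2+\tfrac12\|g_k\|^2,\qquad-\tfrac\beta2\langle g_0,r_{2N}\rangle\le\tfrac\theta2\|r_{2N}\|^2+\tfrac{\beta^2}{8\theta}\|g_0\|^2.\qquad\square$$

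**Lemma 4.3.** *Assume (A1) and (A2). Let $\alpha\ge1$, $\beta<2$ and $\eta>0$. If $\kappa$ is below a positive number depending only on $\alpha,\theta,\eta$, then every run of Algorithm 4.1 admits numbers $W_k\ge0$ with*
$$W_{k+1}-W_k\le-\|r_{2k+1}-r_{2k}\|^2+\eta\|r_{2k}\|^2,\qquad\forall k\ge1 .$$

*Proof.* Let $\kappa\le\frac14$ and fix $N,k\ge1$. The symbol $K_N$ denotes constants depending only on $\alpha,\theta,N$. Put $a=\lambda Ax_{2k}$ and
$$\phi(z)=\min_{y\in C}\{\langle a,y\rangle+\tfrac12\|y-z\|^2\},\qquad\nabla\phi(z)=z-P_C(z-a).$$
Lemma 3.3 gives $\|u_n-y_n\|\le2\kappa\|r_n\|$. Since $P_C$ is nonexpansive,
$$\|r_n-\nabla\phi(w_n)\|\le2\kappa\|r_n\|+\kappa\|w_n-x_{2k}\|.\tag{4.4}$$
In particular, $\|r_n\|\le3\|r_{2k}\|+3\|w_n-x_{2k}\|$. By (3.2), $w_n-x_{2k}$ is a fixed linear combination of $r_{2k},\dots,r_{n-1}$. Induction therefore yields
$$\|r_n\|+\|w_n-x_{2k}\|\le K_N\|r_{2k}\|,\qquad2k\le n\le2k+2N .$$

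Let $\tilde w_n,\tilde r_n$ be the run of Lemma 4.2 for this $\phi$, started at $x_{2k}$ at time $2k$. On the same range of $n$, (4.4) gives
$$\|r_n-\tilde r_n\|\le\|w_n-\tilde w_n\|+K_N\kappa\|r_{2k}\| .$$
A second induction gives $\|r_n-\tilde r_n\|\le K_N\kappa\|r_{2k}\|$.

Define $g_j,E_j$ by (4.1) from the actual residuals, and put $F_j=\frac B2\|g_j\|^2+\varepsilon_0E_j$. Lemma 4.2 and the last estimate imply
$$\frac1N\sum_{j=0}^{N-1}F_{k+j}-F_k\le-\varepsilon_0E_k+\frac{K+K_N\kappa}{N}\|r_{2k}\|^2 .$$
The left side equals $\varepsilon_0(W_{k+1}-W_k)$, where
$$W_k=\frac1{\varepsilon_0}\sum_{j=0}^{N-1}\Big(1-\frac{j+1}N\Big)F_{k+j}\ge0 .$$
It remains to take $N$ large and then $\kappa$ small. $\square$

**Theorem 4.4.** *Let $0<\theta\le\sqrt3-1$ and $\alpha\ge0$.*

(I) *If $\alpha\theta^2<2$, there is $\kappa_0=\kappa_0(\alpha,\theta)>0$ such that the sequence generated by Algorithm 4.1 converges weakly to a point of $VI(C,A)$ whenever (A1), (A2) and (A3) hold and $\lambda L\le\kappa_0$.*

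(II) *If $\alpha\theta^2\ge2$, then for all $\lambda,\kappa_0>0$ there is a problem in $\mathbb R^2$, satisfying (A1), (A2) and (A3) with $\lambda L\le\kappa_0$, on which Algorithm 4.1 has a nonconstant periodic run. If $\alpha\theta^2>2$, the mapping $A$ can be taken constant.*

*Proof.* (I) For $\alpha=\rho=1$, we have
$$(2-\theta)q/\theta=(1-\theta)\big((1+\theta)(4-\theta^2)-\theta^2(1-\theta)\big)\ge0,$$
so $\alpha^*(\theta,1)\ge1$. Thus the case $\alpha<1$ follows from Theorem 3.6 for small $\kappa$.

Let $\alpha\ge1$. As $\kappa\to0$, the number $Q(1,1)=2\rho B+2\theta c-B^2$ tends to
$$q_0=2\theta(2-\theta)+4(1-\theta)\beta-\beta^2 .$$
This is concave in $\beta$, positive at $\beta=0$, and equal to $2(2-2\theta-\theta^2)\ge0$ at $\beta=2$. Hence $q_0>0$. By Young's inequality, there is $K_1=K_1(\alpha,\theta)>0$ such that, for all small $\kappa$,
$$Q(r,s)\ge\tfrac{q_0}2\|r\|^2-K_1\|s-r\|^2 .$$
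For $p\in VI(C,A)$, Lemma 3.3 and (3.3) give
$$\|x_{2k+2}-p\|^2\le\|x_{2k}-p\|^2-\tfrac{q_0}2\|r_{2k}\|^2+K_1E_k.\tag{4.5}$$
Apply Lemma 4.3 with $\eta=q_0/(4K_1+4)$. Then $V_k=\|x_{2k}-p\|^2+(K_1+1)W_k\ge0$ satisfies
$$V_{k+1}\le V_k-\tfrac{q_0}4\|r_{2k}\|^2-E_k .$$
Thus $\sum E_k<\infty$ and $\sum\|r_n\|^2<\infty$. By (4.5), $\lim\|x_{2k}-p\|$ exists, and by (3.2), $x_{2k+2}-w_{2k+1}\to0$. Lemma 3.5 proves (I).

(II) Put $\tau=\theta(2-\theta)$ and $v=(2-\tau)/\theta>1$. Note that
$$c-1-v=1+(\beta-2)/\theta\ge1.\tag{4.6}$$
For small $\varepsilon>0$, let $t=\varepsilon(2-\tau)/\tau$ and
$$\chi_1=(c-1)(1-\varepsilon t)-(1+\varepsilon^2)v,\qquad\chi_0=\max\{\chi_1,1+\varepsilon t\}.$$
By (4.6), $\chi_1>0$ and $0\le\chi_0-\chi_1=O(\varepsilon^2)$, with $\chi_0=\chi_1$ if $\beta>2$. Let $\chi$ equal $\chi_0$ on $[0,1]$ and $\chi_1$ on $[v,\infty)$, and be affine on $[1,v]$. Define
$$C=\{(z_1,z_2):z_2\ge\varepsilon|z_1|\},\qquad\lambda A(z_1,z_2)=\big(0,\chi(|z_1|)/\varepsilon\big).$$
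Then $A$ is pseudomonotone, $\lambda A$ is $O(\varepsilon)$-Lipschitz, and $0\in VI(C,A)$. Condition (A3) holds by continuity.

Suppose that $x_{2k}=(1,t)$. The point $x_{2k}-\lambda Ax_{2k}$ has inner products $\pm1+\varepsilon t-\chi_0\le0$ with the generators $(\pm1,\varepsilon)$ of $C$. Hence $y_{2k}=0$, and $u_{2k}=0$ because $Ay_{2k}=Ax_{2k}$. Therefore $w_{2k+1}=(1-c)(1,t)$.

The point $w_{2k+1}-\lambda Aw_{2k+1}$ has both coordinates negative, and its inner product with $(-1,\varepsilon)$ is $(1+\varepsilon^2)v$. So $y_{2k+1}=v(-1,\varepsilon)$. Again $Ay_{2k+1}=Aw_{2k+1}$, so $u_{2k+1}=y_{2k+1}$ and
$$x_{2k+2}=(1-\tau)(1,t)+\theta v(-1,\varepsilon)=(-1,t).$$
By symmetry, $x_{2k+4}=(1,t)$. The initial points $x_0=(1,t)$ and $x_1=(1-\theta)x_0$ produce this periodic run. $\square$

## 5. Some further remarks

**Remark 5.1.** Theorem 3.6 enlarges the ranges in [17] for every $\mu$. Since $\alpha^*$ increases with $\rho$, evaluating $q$ at $\rho=\frac12$ shows that $\alpha=1/\theta$ is admissible for $\theta\le\frac13$, and $\alpha=1$ is admissible for $\theta\le1/\sqrt3$. The proof also covers variable coefficients $\alpha_n\in[0,\alpha^*]$, because $b,c,\gamma,\delta,q$ then remain bounded and $b,c,\delta\ge\theta$.

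For $\theta=1$, we get $\alpha^*=\frac{1-\nu}{1+\nu}$. This value is suggested by the bound for averaged mappings in [9], and the same constant occurs in estimates for Tseng's method; see, e.g., [7]. By Theorem 3.9, the collapse of the unrelaxed range as $\mu\to1$, which motivated the relaxed terms in [17], cannot be removed by a better proof.

**Remark 5.2.** As $\theta\to0$, we have $\theta\alpha^*\to2\rho\big(\rho+\sqrt{1+\rho^2}\big)\le2+2\sqrt2$. So for small $\theta$, most of the range in Theorem 4.4(I) lies above $\alpha^*(\theta,1)$, and there the even iterates need not be Fejér monotone.

To see this, compute $\gamma$ and $q<0$ with $\rho=1$. Take $A=0$, let $C\subset\mathbb R^2$ be the cone generated by $(1,R)$ and $(c-\gamma,R)$, and let $x_{2k}=(0,R)$. For $p=0$ we have $\pi_{2k}=\pi_{2k+1}=0$. As $R\to\infty$, $r_{2k}\to(-1,0)$ and $r_{2k+1}\to(\gamma,0)$. By (3.3), $\|x_{2k+2}\|^2-\|x_{2k}\|^2\to-q>0$.

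**Remark 5.3.** The mapping in Theorem 3.9 acts on an infinite-dimensional space and is only asserted to be pseudomonotone. We have not determined the exact adaptive range in a fixed finite dimension or for monotone mappings, nor the best $\kappa_0$ in Theorem 4.4. The results concern convergence only, and do not assert that larger inertia is faster.
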